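# NOISE-FREE SPSA WITH THE EXACT HESSIAN: FINITE TERMINATION AND THE DIMENSION MODULO FOUR

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider noise-free simultaneous perturbation stochastic approximation (SPSA) on a positive definite quadratic in dimension $p\ge3$, with Bernoulli perturbations, a fixed gain $\lambda$, and scaling by the exact inverse Hessian. The minimizer is shown to be reached exactly, from every initial point and in almost surely finite time, if and only if $\lambda=1/p$ and $p$ is divisible by four. In all other cases the top Lyapunov exponent is finite. Termination in $p$ steps would require a Hadamard matrix of order $p$. Without assuming Hadamard's conjecture, we construct a terminating perturbation sequence of length at most $30p\log_2p$ for every multiple $p$ of four. With random perturbations the expected waiting time is at least exponential in $p$. For smooth non-quadratic costs the same gain and dimensions give local convergence faster than any geometric rate, provided that the Hessian estimate is consistent and the perturbation size shrinks with the error.

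## 1 Introduction

Let $L(\theta)$, $\theta\in\mathbb R^p$, be a cost function that can be evaluated without noise. Let $\theta^*$ be its minimizer, with positive definite Hessian $A$. Gerencsér and Vágó [5, 6] showed that fixed gain SPSA can converge to $\theta^*$ at a geometric rate, and they computed the top Lyapunov exponent numerically as a function of the gain. We ask whether this exponent is always finite. Can the method be faster than geometric, or even stop at $\theta^*$?

**Second order SPSA:** A *sign vector* is an element of $\{-1,1\}^p$. Let $\Delta_1,\Delta_2,\dots$ be independent, uniformly distributed sign vectors. Spall's gradient estimate [10] is

$$H(n,\theta)=\Delta_n\,\frac{L(\theta+c_n\Delta_n)-L(\theta-c_n\Delta_n)}{2c_n},\qquad c_n>0 .$$

The fixed gain form of his second order method [11] is

$$\theta_n=\theta_{n-1}-\lambda A_n^{-1}H(n,\theta_{n-1}),\tag{1}$$

where $A_n$ is an estimate of $A$. If $L$ is quadratic and $A_n=A$, then $g_n=A(\theta_n-\theta^*)$ satisfies

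$$g_n=(I-\lambda\Delta_n\Delta_n^T)\,g_{n-1},\tag{2}$$

whatever $A$ is. Plain SPSA on $L(\theta)=|\theta-\theta^*|^2/2$ gives the same recursion. Since

$$\mathrm E\,|(I-\lambda\Delta_n\Delta_n^T)x|^2=(1-2\lambda+p\lambda^2)\,|x|^2,\tag{3}$$

the best gain in mean square is $\lambda=1/p$. At this gain the factors in (2) are the orthogonal projections

$$\Pi_\Delta=I-\Delta\Delta^T/p ,$$

and at every other gain they are invertible. Thus we have to decide whether some product of the matrices $\Pi_\Delta$ is zero.

**Earlier results:** The general theorem of [6] gives an almost sure geometric upper bound for small gains. It applies to random fields vanishing at $\theta^*$, with a resetting mechanism. For $\lambda=1/p$, recursion (2) is a randomized Kaczmarz iteration, and (3) is the rate of Strohmer and Vershynin [12]. None of these bounds detects the arithmetic of $p$.

A finite set of matrices with a zero product is called *mortal*. Mortality is undecidable in general [8]. Lyapunov exponents of random $2\times2$ products with singular factors are studied in [2]. The closest precedent that we know is due to Shi, Li, Johansson and Johansson [9]. They consider projections along the vectors $e_i-e_j$, and prove that pairwise averaging can reach consensus in finite time exactly when the number of nodes is a power of two. They too use a divisibility obstruction, and they treat pairs of coordinates as tied together.

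If there are $p$ mutually orthogonal sign vectors, that is, a Hadamard matrix of order $p$, then the product of their projections is zero. Hadamard matrices were used as SPSA perturbations in [1], for the purpose of cancelling bias. Their existence for all multiples of four is Hadamard's conjecture. The survey [3] lists 61 open orders up to 10000, starting with 3452. Young [13] recently constructed $p-O(p^{3/4})$ orthogonal sign vectors for every multiple $p$ of four. This gives a product of rank $O(p^{3/4})$, the smallest rank for general $p$ that we can extract from the literature.

The *new result* of this paper is that rank zero is attained for every multiple of four, while in all other dimensions the rank never falls below $p-2$. So the classical necessary condition for a Hadamard matrix is necessary and sufficient for termination. The construction uses sign vectors that are not mutually orthogonal, and its length is within a logarithmic factor of the least possible.

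## 2 The basic results

We write $|x|$ for the Euclidean norm and $\|M\|$ for the operator norm. A *word of length $n$* is a product of $n$ matrices of the form $\Pi_\Delta$, where the $\Delta$ are sign vectors. Let $r(p)$ be the least rank of a word. If $r(p)=0$, let $\ell(p)$ be the least length of a word equal to zero.

**Theorem 2.1** *For every $p\ge1$,*

$$r(p)=\begin{cases}p-1&\text{if $p$ is odd,}\\ p-2&\text{if } p\equiv2 \pmod 4,\\ 0&\text{if } p\equiv0\pmod 4.\end{cases}$$

*If $4\mid p$, then*

$$p\le \ell(p)\le 30\,p\log_2p ,\tag{4}$$

*and $\ell(p)=p$ if and only if a Hadamard matrix of order $p$ exists. If $r(p)>0$, then every word of length $n$ has norm at least $p^{-n/r(p)}$.*

**Quadratic costs:** Put $M_n=(I-\lambda\Delta_n\Delta_n^T)\cdots(I-\lambda\Delta_1\Delta_1^T)$. Let $\mu(\lambda)=\lim n^{-1}\log\|M_n\|$ be the top Lyapunov exponent (see the Appendix). For $4\mid p$ write

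$$\beta_p=2^{-p\,\ell(p)}/\ell(p).$$

**Condition 2.1** *The function $L$ is a positive definite quadratic, $p\ge3$, $\lambda>0$, and $A_n=A$ in (1).*

**Theorem 2.2** *Assume Condition 2.1.*

*(i) Let $4\mid p$ and $\lambda=1/p$. Then $\tau=\min\{n:M_n=0\}$ is almost surely finite, and $\theta_n=\theta^*$ for all $n\ge\tau$ and all $\theta_0$. Moreover*

$$\mathrm P(\tau\le n)\le n\,2^{1-p},\qquad \mathrm E\,\tau\le1/\beta_p .$$

*(ii) In all other cases $\mu(\lambda)$ is finite, and for Lebesgue almost every $\theta_0$ we have $n^{-1}\log|\theta_n-\theta^*|\to\mu(\lambda)$ almost surely. If $4\nmid p$, then*

$$-\frac{\log p}{p-2}\le\mu(1/p)\le\frac12\log\Big(1-\frac1p\Big).$$

*(iii) If $4\mid p$, then $\mu$ has a logarithmic singularity at $1/p$: for $0<|1-p\lambda|<1$,*

$$\frac1p\log|1-p\lambda|\le\mu(\lambda)\le\log2+\beta_p\log|1-p\lambda| .$$

**Non-quadratic costs and resetting:** Let $D_\theta=\{\theta:|A(\theta-\theta^*)|\le R\}$ and $\theta_0\in D_\theta$. As in [6], the right hand side of (1) is now a tentative value, which is replaced by $\theta_0$ if it lies outside $D_\theta$. The process is stopped if it hits $\theta^*$. Let $(\mathcal F_n)$ be a filtration such that $\Delta_n$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$.

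**Condition 2.2** *The function $L$ is three times continuously differentiable. The quantities $A_n$ and $c_n$ are $\mathcal F_{n-1}$-measurable, and for some constant $K$,*

$$\|AA_n^{-1}-I\|\le R,\qquad 0<c_n\le K|\theta_{n-1}-\theta^*| .$$

If the minimum value is known, as it is for the test functions of [6], one may take $c_n=(L(\theta_{n-1})-L(\theta^*))^{1/2}$.

**Theorem 2.3** *Let $4\mid p$ and $\lambda=1/p$. Assume Condition 2.2, with $R$ sufficiently small in terms of $L$ and $K$. If $A_n\to A$ almost surely, then*

$$n^{-1}\log|\theta_n-\theta^*|\to-\infty\quad\text{almost surely.}$$

*If $A_n=A$ for all $n$, then for every $0<\beta<\beta_p$, almost surely,*

$$|\theta_n-\theta^*|\le\exp(-2^{\beta n})\quad\text{for all large } n .$$

## 3 The proofs

The transpose of a word is a word of the same length. So is its conjugate by a signed permutation matrix $Q$, because $Q\Pi_\Delta Q^T=\Pi_{Q\Delta}$. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_B$ for the indicator vector of a set $B$.

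We begin with the obstruction.

**Lemma 3.1** *If $p$ is odd, then $r(p)=p-1$. If $p\equiv2\pmod4$, then $r(p)=p-2$.*

*Proof.* Let $p$ be odd. Modulo 2 we have $p\Pi_\Delta\equiv I-\mathbf 1\mathbf 1^T$. This matrix fixes every vector of $\mathbb F_2^p$ with coordinate sum zero. Hence for a word $W$ of length $n$, the integer matrix $p^nW$ has rank at least $p-1$ over $\mathbb F_2$, and so also over $\mathbb Q$. A single projection has rank $p-1$.

Now let $p=2q$ with $q$ odd. Let $\Lambda$ be the lattice of integer vectors whose coordinates all have the same parity. It contains the sign vectors, and $\Delta^Tx$ is even for $x\in\Lambda$. Therefore

$$q\Pi_\Delta x=qx-\tfrac12(\Delta^Tx)\Delta$$

maps $\Lambda$ into itself. The sublattice $\Lambda_0=\{2y:\ y\in\mathbb Z^p,\ \sum y_i\text{ even}\}$ has index 4 in $\Lambda$ and contains $2\Lambda$. For $x\in\Lambda_0$ we have $4\mid\Delta^Tx$, so $q\Pi_\Delta x\equiv x$ modulo $2\Lambda$.

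Thus $q^nW$, acting on $\Lambda/2\Lambda\cong\mathbb F_2^p$, fixes a subspace of dimension $p-2$ pointwise. It follows that $W$ has rank at least $p-2$. Two orthogonal sign vectors give equality. $\square$

**Tied vectors:** In Lemmas 3.2–3.5 we assume that $p=4m$ with $m\ge23$ odd. Let $s=2^j$ be the largest power of two with $2s\le m-7$. Then

$$s\ge8,\qquad 2s+7\le m\le4s+5 .\tag{5}$$

Partition the coordinates into *cells*: one *block* $B$ of size $s$, four *singles*, and $(p-s-4)/2$ *pairs*. Coordinates outside $B$ are called *light*. A vector is *tied* if it is constant on each cell. A word is tied if all its sign vectors are.

The main task is to annihilate $\mathbf 1_B$ by a tied word of length $O(\log p)$. The ties will ensure that this word leaves many other vectors unchanged.

A *state* is a tied vector $x$ with the following properties:

- its light entries belong to $\{1,3,5\}$;
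- its value on $B$ is $1+2v$, where $v\ge0$ and $sv$ is an even integer.

Let $n_1,n_3,n_5$ be the numbers of light entries equal to $1,3,5$, and define

$$V(x)=\frac{|x|^2-p}{8}=\frac{sv(v+1)}2+n_3+3n_5\ \ge0 .$$

To *lower* or *raise* an entry means to change it by $-2$ or $+2$. Lowering a light 3 decreases $V$ by 1, lowering a light 5 decreases it by 2, and lowering the block decreases it by $sv$. Raising a light 1 increases $V$ by 1.

The next lemma shows that two projections can carry out such changes when the total decrease is $m$.

**Lemma 3.2** *Let $x,y$ be states with $x-y\in\{0,\pm2\}^p$ and $V(y)=V(x)-m$. Assume that*

*(a) at most $m+2$ light entries change;*

*(b) at least one single and four pairs have value 1 in both states;*

*(c) if the block does not change, then $v<1$.*

*Then $y=Wx$ for a tied word $W$ of length two.*

*Proof.* Put $d=(x-y)/2$, and let $J$ be the support of $d$. From $|x|^2-|y|^2=8m$ we get

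$$d^Tx=2m+|J| .$$

We look for a tied vector $e$, equal to 0 on $J$ and to $\pm1$ elsewhere, such that

$$e^Tx=2m-|J| .\tag{6}$$

Let $Y$ be the set of light coordinates outside $J$, and put $S=\sum_{i\in Y}x_i$. Put $b=sv$ if the block does not change, and $b=0$ otherwise. Taking $e=1$ everywhere outside $J$ would give $e^Tx=2m-|J|+2t$, where

$$t=m+b+(S-|Y|)/2$$

is a positive integer. So it suffices to reverse the sign of $e$ on cells in $Y$ whose entries add up to $t$.

By (a), (c) and (5) we have $|Y|\ge3m-s-2\ge m+b$, and hence $t\le S$. The five cells in (b) give all subset sums $0,1,\dots,9$. Every other light cell has sum at most 10. Adding these cells one at a time, we see that every integer in $[0,S]$ is a sum over cells in $Y$. Thus (6) can be satisfied.

The vectors $\Delta=d+e$ and $\Delta'=d-e$ are tied sign vectors, and

$$\Delta^Tx=p,\qquad \Delta'^T(x-\Delta)=2|J|-(2|J|-p)=p .$$

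Therefore $\Pi_{\Delta'}\Pi_\Delta x=x-\Delta-\Delta'=y$. $\square$

**Removing a binary digit:** Call a state *reduced* if $v<1$, $n_5=0$, $n_3<m$, and at most two singles have value 3.

**Lemma 3.3** *Let $x$ be a reduced state with parameter $v$. There are a tied word $W$ of length at most 13 and a reduced state $x'$, with parameter $v'$, such that*

$$Wx=\tfrac12x',\qquad v'-2v\in\mathbb Z,\qquad V(x')-4V(x)\in m\mathbb Z .$$

*Proof.* Put $u=m+n_3+sv$. Since $sv\le s-2$ and $n_3\le m-1$, we have

$$n_1-u=3m-s-sv-2n_3\ge m-2s+4\ge11 .\tag{7}$$

Choose $\lfloor u/2\rfloor$ pairs of value 1, together with one single of value 1 if $u$ is odd. Let $\Delta$ be $-1$ on these $u$ coordinates and $+1$ elsewhere. Then

$$\Delta^Tx=(4m+2sv+2n_3)-2u=2m .$$

Hence $\Pi_\Delta x=y/2$, where $y=2x-\Delta$.

The vector $y$ is a state with parameter $2v$. The old 3's have become 5's, the chosen 1's have become 3's, and the other 1's remain. In particular $y$ has $u\ge m$ light entries equal to 3. Also $|y|^2=4|x|^2-p$ and $V(x)<s+m<3m/2$, so

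$$V(y)=4V(x)+m<7m .\tag{8}$$

The number $u$ is odd exactly when $x$ has zero or two singles of value 3. Up to order, the singles of $y$ therefore have the values $(3,1,1,1)$, $(5,1,1,1)$ or $(5,5,3,1)$. By (7), at least four pairs of $y$ have value 1.

Starting from $y$, we repeat the following move as long as $n_3\ge m$. From here on $v$, $n_3$ and all values refer to the state at the beginning of the current move. Throughout, $sv\le2s-4$.

1. Lower the block if $v\ge1$. Lower every single of value 5.
2. If some single has value 3, lower one such single. Otherwise raise one single of value 1.
3. Let $\rho$ be the further decrease of $V$ needed to make the total decrease $m$. Lower as many pairs of value 5 as possible without exceeding $\rho$. Obtain the rest by lowering pairs of value 3.

*The move is possible.* The singles evolve as follows:

$$(5,1,1,1),\ (5,5,3,1)\ \to\ (3,3,1,1)\ \to\ (3,1,1,1)\ \leftrightarrow\ (1,1,1,1).$$

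So at most two singles ever have value 3, and in every move some single keeps the value 1.

Items 1 and 2 decrease $V$ by an odd integer that is at most $(2s-4)+4+1\le m$. Since $m$ is odd, $\rho$ is even and non-negative. It is enough to check that at least $\rho$ coordinates lie in pairs of value 3. The number of these coordinates is even. If some single has value 3, this number is at least $m-2$, hence at least $m-1$, while $\rho\le m-1$. Otherwise it is at least $m$, hence at least $m+1$, while $\rho\le m+1$.

*Lemma 3.2 applies to the move.* At most one entry is raised, so at most $m+1$ light entries are lowered. This gives (a). No pair of value 1 is changed, and some single keeps the value 1, which gives (b). Item 1 gives (c).

*The final state is reduced.* There is at least one move, and after it $v<1$. By (8) there are at most six moves. Suppose that a light 5 survives a move. Then item 3 lowered at most one pair of value 3, so at most three light 3's were lowered in all. The number $f$ of lowered light 5's therefore satisfies

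$$m\le(2s-4)+2f+3,$$

and (5) gives $f\ge4$. Thus $n_3$ has increased, and another move follows. Hence $n_5=0$ when the moves stop.

The final state $x'$ is reduced and satisfies the two congruences. We have used at most $1+2\cdot6$ projections. $\square$

**Lemma 3.4** *There is a tied word $W$ of length at most $13\log_2p$ with $W\mathbf 1_B=0$.*

*Proof.* Put $v_0=2m/s-1$. Then $sv_0=2m-s$ is even, and $v_0<9$ by (5). For $k=0,\dots,\lfloor v_0\rfloor$ let

$$v_k=v_0-k,\qquad a_k=ksv_k/2 .$$

The $a_k$ are integers with $0\le a_k\le sv_0^2/8<9m/4$.

Let $x^{(k)}$ be the state with parameter $v_k$ whose light entries are as follows. The first $\lfloor a_k/2\rfloor$ pairs have value 3, the first single has value 3 if $a_k$ is odd, and all other light entries are 1. Since $4m-s-4>9m/4+8$, this is possible, and the last four pairs always have value 1. We have

$$V(x^{(k)})=\tfrac12sv_k(v_k+1+k)=mv_k,\qquad |a_{k+1}-a_k|=|sv_k-m|\le m .$$

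So at most $m+2$ light entries differ between $x^{(k)}$ and $x^{(k+1)}$, and Lemma 3.2 takes the first to the second.

Let $\Delta$ be $+1$ on $B$ and $-1$ elsewhere. Then $\Pi_\Delta\mathbf 1_B=(s/p)\,x^{(0)}$. After at most 16 further projections we reach a multiple of $x^{(\lfloor v_0\rfloor)}$. This state is reduced, because $v<1$ and $n_3\le V=mv<m$. It also satisfies

$$V/m=v\in2^{1-j}\mathbb Z .$$

Apply Lemma 3.3 $j-1$ times. We obtain a multiple of a reduced state in which $v$ and $V/m$ are integers. Then $v=0$, and $V=n_3<m$ forces $n_3=0$. This state is $\mathbf 1$, which is annihilated by $\Pi_{\mathbf 1}$. The total length is at most

$$1+16+13(j-1)+1=13j+5\le13\log_2p ,$$

since $s<p/8$. $\square$

**Erasing a block:** We now pass from one vector to the whole block.

**Lemma 3.5** *There is a word $W_B$ of length at most $13s\log_2p$ with the following property. If $x$ vanishes on the singles and has sum zero on each pair, then $W_Bx$ is zero on $B$ and equals $x$ outside $B$.*

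*Proof.* Let $\chi$ run through the rows of a Hadamard matrix of order $s=2^j$, regarded as vectors supported on $B$. Let $T_\chi$ be the diagonal matrix with diagonal $\chi$ on $B$ and 1 elsewhere. With $W$ from Lemma 3.4, the word $W_\chi=T_\chi WT_\chi$ annihilates $\chi$.

The vector $x-(\chi^Tx/s)\chi$ is orthogonal to $T_\chi\Delta$ for every tied sign vector $\Delta$. It is therefore fixed by each factor of $W_\chi$, and so

$$W_\chi x=x-(\chi^Tx/s)\chi .$$

This vector again satisfies the hypothesis on $x$. The product of the $s$ words $W_\chi$ has the required property. $\square$

*Proof of Theorem 2.1.* First let $p=4m$ with $m\ge23$ odd. Consider the subspace

$$U=\{x:\ x_1=\dots=x_4=0,\quad x_{2i-1}=-x_{2i}\ \text{ for }5\le i\le p/2\}.$$

Take $1,2,3,4$ as the singles. Cover $\{5,\dots,p\}$ by at most $p/s+1$ sets $B_1,B_2,\dots$, each a union of $s/2$ of the pairs $\{2i-1,2i\}$, with $\{5,6,7,8\}\subset B_1$. Overlaps are allowed. Each $B_k$, together with the singles and the remaining pairs, defines a partition into cells.

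Lemma 3.5 with block $B_1$ applies to every $x\in U$. The resulting vector has sum zero on all pairs, so the lemma applies successively with $B_2,B_3,\dots$. We obtain a word $W$ of length at most $13(p+s)\log_2p$ that annihilates $U$.

The range of the word $W^T$ is then contained in

$$U^\perp=\{x:\ x_5=\dots=x_8=0,\quad x_{2i-1}=x_{2i}\ \text{ for }5\le i\le p/2\}.$$

But $U^\perp=QU$ for a signed permutation matrix $Q$, and the word $QWQ^T$ annihilates $QU$. Hence

$$(QWQ^T)\,W^T=0 .$$

Since $s<p/8$, this word has length less than $30p\log_2p$.

For odd $m\le21$ there is a Hadamard matrix of order $4m$ (see the Appendix), so $\ell(4m)\le4m$. In dimension $2p$ we have

$$\Pi_{(\Delta,\Delta)}\Pi_{(\Delta,-\Delta)}=\Pi_\Delta\oplus\Pi_\Delta ,$$

so $\ell(2p)\le2\ell(p)$. This proves the upper bound in (4) for all multiples of four. Together with Lemma 3.1 it gives the formula for $r(p)$.

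Multiplying a matrix on the left by $\Pi_\Delta$ lowers its rank by at most one, and lowers it exactly when $\Delta$ lies in its range. Thus $\ell(p)\ge p$. In a zero word of length $p$ every factor must lower the rank. By induction, each of its sign vectors is then orthogonal to all the preceding ones, so they form a Hadamard matrix. The converse is clear.

Finally let $r=r(p)>0$. Since $\Delta\Delta^T$ has rank one, every minor of $I-t\Delta\Delta^T$ is an affine function of $t$ with integer coefficients. So the minors of $\Pi_\Delta$ lie in $p^{-1}\mathbb Z$. By the Cauchy–Binet formula, the minors of a word $W$ of length $n$ lie in $p^{-n}\mathbb Z$. Some $r\times r$ minor of $W$ is non-zero, and its absolute value is at most $\|W\|^r$. Hence $\|W\|^r\ge p^{-n}$. $\square$

**Random perturbations:** Let $4\mid p$, and fix a sequence of $\ell=\ell(p)$ sign vectors whose word is zero. Divide time into consecutive intervals of length $\ell$. Call an interval *good* if its perturbations are exactly this sequence. The intervals are good independently, each with probability $2^{-p\ell}$. By the strong law of large numbers, there are $(\beta_p+o(1))n$ good intervals up to time $n$, almost surely.

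**Lemma 3.6** *Let $4\mid p$. Almost surely the following holds for all $0<\varepsilon\le1$. If a sequence of vectors satisfies $g_n=\Pi_{\Delta_n}g_{n-1}+e_n$, with $|e_n|\le\varepsilon|g_{n-1}|$ for all large $n$, then*

$$\limsup n^{-1}\log|g_n|\le\log2+\beta_p\log\varepsilon .$$

*Proof.* For large $n$ we have $|g_n|\le2|g_{n-1}|$. On a good interval $(k,k+\ell]$ the contribution of $g_k$ vanishes. Since projections have norm at most one,

$$|g_{k+\ell}|\le\sum_{n=k+1}^{k+\ell}|e_n| .\tag{9}$$

For large $k$ the right hand side is at most $\varepsilon2^\ell|g_k|$. So each late interval multiplies the norm by at most $2^\ell$, and each good one contributes a further factor $\varepsilon$. $\square$

*Proof of Theorem 2.2.* (i) The time $\tau$ is at most the end of the first good interval, whose mean is $1/\beta_p$. If $\tau=n$, then $\Delta_n$ spans the range of $M_{n-1}$. Given the past, at most two sign vectors do so. Hence $\mathrm P(\tau=n)\le2^{1-p}$.

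(ii) If $\lambda\ne1/p$, then $\|M_n\|^p\ge|\det M_n|=|1-p\lambda|^n$, so

$$\mu(\lambda)\ge p^{-1}\log|1-p\lambda| .\tag{10}$$

If $\lambda=1/p$ and $4\nmid p$, the stated lower bound follows from Theorem 2.1. By (3) we have $\mathrm E\|M_n\|^2\le p(1-1/p)^n$, and the upper bound follows from Markov's inequality and the Borel–Cantelli lemma.

Now fix a realization with $n^{-1}\log\|M_n\|\to\mu(\lambda)$. Let $w_n$ be a leading unit right singular vector of $M_n$, so that

$$\|M_n\|\,|w_n^Tx|\le|M_nx|\le\|M_n\|\,|x| .$$

In any fixed ball, the set where $|w_n^Tx|\le n^{-2}$ has volume $O(n^{-2})$. By the Borel–Cantelli lemma, $n^{-1}\log|M_nx|\to\mu(\lambda)$ for almost every $x$. Fubini's theorem gives the assertion about $\theta_0$.

(iii) The lower bound is (10). For the upper bound, note that $\|I-\lambda\Delta\Delta^T-\Pi_\Delta\|=|1-p\lambda|$, and apply Lemma 3.6 to each column of $M_n$. $\square$

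*Proof of Theorem 2.3.* We may take $R\le1$. Put $g_n=A(\theta_n-\theta^*)$, and let $g_{n-}$ be the corresponding tentative value. Taylor's formula and the bound on $c_n$ give

$$H(n,\theta_{n-1})=\Delta_n\Delta_n^Tg_{n-1}+O(|g_{n-1}|^2).$$

Hence, with a constant $C$ independent of $R$,

$$g_{n-}=\Pi_{\Delta_n}g_{n-1}+e_n,\qquad |e_n|\le C\big(\|AA_n^{-1}-I\|+|g_{n-1}|\big)|g_{n-1}| .\tag{11}$$

A resetting can only decrease the norm, since it occurs when $|g_{n-}|>R\ge|g_0|$. By (3),

$$\mathrm E^{1/2}\big(|g_n|^2\mid\mathcal F_{n-1}\big)\le\big(\sqrt{1-1/p}+2CR\big)|g_{n-1}| .$$

Choose $R$ so small that the factor on the right is less than one. Then $\sum|g_n|<\infty$ almost surely. By (11) also $g_{n-}\to0$, so there are only finitely many resettings. If $A_n\to A$, then Lemma 3.6 applies with every $\varepsilon\in(0,1]$. This proves the first claim.

If $A_n=A$, then $|e_n|\le C|g_{n-1}|^2$. Since $\prod(1+C|g_n|)$ converges, we have $|g_{n'}|\le2|g_n|$ whenever $n'\ge n$ and $n$ is large. Let $u_i$ be the value of $|g_n|$ at the start of the $i$-th good interval. By (9), for large $i$,

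$$u_{i+1}\le C'u_i^2,\qquad C'=8\ell C .$$

As $u_i\to0$, there is a random $i_0$ such that $C'u_i\le\exp(-2^{i-i_0})$ for $i\ge i_0$. There are $(\beta_p+o(1))n$ good intervals up to time $n$, and the second claim follows. $\square$

## 4 A numerical example

The first dimension in which the construction is used is $p=92$, with $m=23$ and $s=8$. The table lists the states in the proof of Lemma 3.4. Steps 10 and 17 begin the two applications of Lemma 3.3, and step 28 gives zero.

| step | $v$ | $n_1$ | $n_3$ | $n_5$ | $V/m$ |
|---|---|---|---|---|---|
| 1 | 4.75 | 84 | 0 | 0 | 4.75 |
| 3 | 3.75 | 69 | 15 | 0 | 3.75 |
| 5 | 2.75 | 62 | 22 | 0 | 2.75 |
| 7 | 1.75 | 63 | 21 | 0 | 1.75 |
| 9 | 0.75 | 72 | 12 | 0 | 0.75 |
| 10 | 1.5 | 31 | 41 | 12 | 4 |
| 12 | 0.5 | 34 | 42 | 8 | 3 |
| 14 | 0.5 | 41 | 43 | 0 | 2 |
| 16 | 0.5 | 64 | 20 | 0 | 1 |
| 17 | 1 | 17 | 47 | 20 | 5 |
| 19 | 0 | 20 | 50 | 14 | 4 |
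| 21 | 0 | 19 | 63 | 2 | 3 |
| 23 | 0 | 38 | 46 | 0 | 2 |
| 25 | 0 | 61 | 23 | 0 | 1 |
| 27 | 0 | 84 | 0 | 0 | 0 |

The experiments in [6] estimate the top Lyapunov exponent from 500 iterations in dimension 20. In this dimension the true exponent of (2) at $\lambda=0.05$ is $-\infty$. However, Theorem 2.2 gives $\mathrm P(\tau\le500)<0.001$, so a run of that length is very unlikely to reveal it. Our results concern asymptotic rates in exact arithmetic and do not promise a practical speed-up.

## 5 Conclusion

On quadratics in dimension $p\ge3$, noise-free Bernoulli SPSA with the exact Hessian and a fixed gain terminates precisely when $\lambda=1/p$ and $4\mid p$. Otherwise its convergence is no faster than geometric, from almost every initial point.

Two problems remain open. The first is to remove the logarithm from (4); the assertion $\ell(p)=p$ for all multiples of four is Hadamard's conjecture. The second is to describe the Hessians for which plain SPSA, with factors $I-\lambda\Delta\Delta^TA$, terminates. Theorem 2.1 settles this for scalar $A$. Other examples exist in every dimension: if the sign vectors $\Delta_1,\dots,\Delta_p$ form a basis, take $\lambda=1$ and $A=(\sum\Delta_i\Delta_i^T)^{-1}$.

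## 6 Appendix

We state the two classical results used in the proofs.

*Hadamard matrices* (see [3, 7]). Sylvester's construction gives a Hadamard matrix of every order $2^j$. For a prime power $q$, Paley's constructions give order $q+1$ if $q\equiv3\pmod4$, and order $2(q+1)$ if $q\equiv1\pmod4$. Taking $q=3,11,19,27,17,43,25,59,67,37,83$ gives the orders $4m$ for $m=1,3,\dots,21$, respectively.

*Lyapunov exponents* [4]. Let $X_1,X_2,\dots$ be bounded, independent and identically distributed random square matrices, not necessarily invertible. Then $n^{-1}\log\|X_n\cdots X_1\|$ converges almost surely to a constant in $[-\infty,\infty)$, where $\log0=-\infty$.

## References

[1] S. Bhatnagar, M.C. Fu, S.I. Marcus, and I-J. Wang. Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences. *ACM Trans. Model. Comput. Simul.*, 13:180–209, 2003.

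[2] P. Duarte, M. Durães, T. Graxinha, and S. Klein. Random 2D linear cocycles II: statistical properties. arXiv:2505.00146, 2025.

[3] R. Egan, I.S. Kotsireas, S. London, and P. Ó Catháin. Recent progress in the construction of Hadamard matrices. arXiv:2610.27175, 2026.

[4] H. Furstenberg and H. Kesten. Products of random matrices. *Ann. Math. Statist.*, 31:457–469, 1960.

[5] L. Gerencsér and Zs. Vágó. SPSA in noise free optimization. In *Proceedings of the American Control Conference*, pages 3284–3288, 2000.

[6] L. Gerencsér and Zs. Vágó. The mathematics of noise-free SPSA. In *Proceedings of the 40th IEEE Conference on Decision and Control*, Orlando, 2001.

[7] R.E.A.C. Paley. On orthogonal matrices. *J. Math. and Phys.*, 12:311–320, 1933.

[8] M.S. Paterson. Unsolvability in $3\times3$ matrices. *Stud. Appl. Math.*, 49:105–107, 1970.

[9] G. Shi, B. Li, M. Johansson, and K.H. Johansson. Finite-time convergent gossiping. arXiv:1206.0992, 2012.

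[10] J.C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Contr.*, 37:332–341, 1992.

[11] J.C. Spall. Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Trans. Automat. Contr.*, 45:1839–1853, 2000.

[12] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 15:262–278, 2009.

[13] C. Young. An asymptotic form of the Hadamard conjecture. arXiv:2612.12372, 2026.
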